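# Does Maximum Likelihood Keep the Black Box? The Limit Law of the Deviated Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviating mixture model $(1-\lambda)h_0+\lambda F(\cdot,G)$ of Do, Ho and Nguyen is meant to reuse a trained density $h_0$ and learn only the departure from it. If $h_0$ is itself a finite mixture and $G$ has enough atoms to imitate it, every $\lambda$ in an interval $[\underline\lambda,1]$ describes the population exactly. We ask which of these values maximum likelihood picks. For kernels such as the Gaussian location family, in any dimension and for any such number $K$ of fitted components, we find the limit law of the estimator $\hat\lambda_n$. It has an atom at $\underline\lambda$ and an atom at $1$: with positive limiting probability, a correct black box receives weight exactly zero. This probability tends to one faster than exponentially in $K$. If the deviation shares no component with the black box, there are no other outcomes. If it shares some but not all of the black box's components, the law also has a continuous part spread over the whole interval. In contrast, whenever a deviation is present, the posterior under any symmetric Dirichlet prior on the weights contracts to $\underline\lambda$ at rate $n^{-1/2}$.

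## 1 Introduction

A density that was expensive to train is worth keeping when the population changes. Do, Ho and Nguyen [1] proposed to keep such a density $h_0$ fixed and to describe new data by the *deviating mixture model*
$$p_{\lambda G}(x)=(1-\lambda)h_0(x)+\lambda F(x,G),\qquad F(x,G)=\int f(x|\theta)\,dG(\theta),\tag{1}$$
where $G$ has at most $K$ atoms. When $h_0$ is distinguishable from the family $f$, they show that the maximum likelihood estimator (MLE) $\hat\lambda_n$ converges to the true proportion $\lambda^*$ at a nearly parametric rate.

They also study the partially distinguishable setting, in which $h_0$ is a finite mixture of the kernel $f$. For large enough $K$, the measure $G$ can then copy any fraction of the black box, and a whole interval of proportions fits the population. Their inverse bound [1, Theorem 3.6(b)] has one branch for $\lambda\le\lambda^*$ and another for $\lambda>\lambda^*$, and their simulations display both. The bound does not say which branch the MLE takes, or where in the interval it lands. We answer this question, which amounts to asking whether the fitted model reuses the black box at all.

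**Relations to existing works.** Sharp rates for (1) with a single deviated component were obtained in [2, 3]. The smallest proportion compatible with the population is the usual target in contamination models [4]. Without identifiability, the MLE is known to approach the identified set [5], and random limits of estimators are familiar in econometrics [6].

Likelihood ratios of over-fitted mixtures converge to suprema of Gaussian criteria over tangent cones [7, 8]. Closest to our method, Le, Pham, Rinaldo and Ho [9] describe the tangent set of an ordinary over-fitted mixture, including its budget of components, and derive the weak limit of the fitted density. Our first-order reduction is of the same kind, and we claim no novelty for it. It cannot answer our question, because all $\lambda\in(\underline\lambda,1]$ have the same tangent cone. The choice among them is made by terms of order $n^{-1/2}$ in the unnormalized log-likelihood.

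We also borrow polynomial test functions from [10, 11] and the gradient function from [12]. Our result for large $K$ reflects the sparsity of nonparametric MLEs [13, 14]. The Bayesian argument compares prior volumes in the manner of [15].

**Contributions.** We derive the limit law of $\hat\lambda_n$ and determine its atoms and its support. We show that the limiting probability of the event $\hat\lambda_n=1$ is always positive and tends to one as $K$ grows. A step in the proof shows that the MLE does not split true components, so the total mixing measure converges at rate $n^{-1/2}$ in $W_1$. Finally, we prove that integrating the likelihood instead of maximizing it recovers the minimal proportion.

**Organization.** Section 2 describes the identified set and a Gaussian limit problem. Section 3 states the main results, Section 4 gives two examples, and Section 5 discusses their scope. Proofs are in the appendices.

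**Notation.** The parameter space $\Theta\subset\mathbb R^d$ is a compact box with nonempty interior, and $C^r=C^r(\Theta)$. The set $\mathcal O_K(\Theta)$ consists of the probability measures with at most $K$ atoms, and $W_1$ is the Wasserstein distance. We regard measures as linear functionals and write $\nu(g)$ for the value at $g$. We put $[m]=\{1,\dots,m\}$, and $\partial_v$ is the derivative in direction $v$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the model, the true parameters and the prior.

## 2 Identifiability and the limit problem

Let $h_0=F(\cdot,G_0)$, where $G_0=\sum_{i\le k_0}p_i^0\delta_{\theta_i}$ and $p_i^0>0$. The sample $X_1,\dots,X_n$ is i.i.d. from $p_*=p_{\lambda^*G_*}$, where $\lambda^*\in[0,1)$ and $G_*$ has finite support. Write $Q_{\lambda G}=(1-\lambda)G_0+\lambda G$ for the total mixing measure, and
$$Q_*=Q_{\lambda^*G_*}=\sum_{i=1}^m q_i\delta_{\theta_i},\qquad q_i>0.$$
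The $\theta_i$ are distinct and are assumed to be interior points of $\Theta$. Set $p_i^0=0$ for $i>k_0$. **Throughout, $K\ge m$.**

We assume that $f>0$, put $\phi_x(\theta)=f(x|\theta)/p_*(x)$, and require two conditions.

- **A1.** For every $r$, $\phi_x\in C^r$ and $\mathbb E\|\phi_X\|_{C^r}^2<\infty$, where $X\sim p_*$.
- **A2.** Every polynomial $P(\theta)$ has an unbiased estimator $\tilde P\in L^2(p_*)$. That is, $P=\mathbb E[\tilde P(X)\phi_X]$.

Both hold for Gaussian location families, by Hermite polynomials. They also hold for the Poisson family with $\Theta\subset(0,\infty)$, by factorial moments.

By A2, $p_{\lambda G}=p_*$ if and only if $Q_{\lambda G}=Q_*$, that is,
$$\lambda G=\sum_{i=1}^m w_i(\lambda)\delta_{\theta_i},\qquad w_i(\lambda):=q_i-(1-\lambda)p_i^0 .$$
The identified set for $\lambda$ is therefore $[\underline\lambda,1]$, where
$$\underline\lambda=1-\min_{i\le k_0}q_i/p_i^0 .$$
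Let $I=\{i:w_i(\underline\lambda)=0\}$, a nonempty subset of $[k_0]$. For $i\in I$ we have $w_i(\lambda)=(\lambda-\underline\lambda)p_i^0$.

**Example 2.1.** In Regime B of [1], $\lambda^*>0$ and some atom of $G_0$ is not an atom of $G_*$. Then $\underline\lambda=\lambda^*$, and $I$ indexes all such atoms. The condition $K\ge m$ is the one in [1, Theorem 3.6(b)]. In Regime A, $\lambda^*=\underline\lambda=0$ and $I=[k_0]$.

For a continuous linear functional $\nu$ on some $C^r$, define
$$\|\nu\|^2=\mathbb E[\nu(\phi_X)^2],\qquad R\nu=\mathbb E[\nu(\phi_X)\phi_X]\in C^\infty .$$
The next definition lists the possible limits of $\sqrt n(Q_{\lambda G}-Q_*)$. Its parameter $t$ stands for the limit of $\sqrt n(\lambda-\underline\lambda)$.

**Definition 2.2.** For $J\subset[m]$, consider the functionals
$$\nu(g)=\sum_{i\in J}\Big[u_ig(\theta_i)+\partial_{a_i}g(\theta_i)+\operatorname{tr}\big(V_i\nabla^2g(\theta_i)\big)\Big]+\sum_{l=1}^Nc_lg(\eta_l)-t\sum_{i\notin J}p_i^0g(\theta_i)\tag{2}$$
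with $u_i,t\in\mathbb R$, $a_i\in\mathbb R^d$, $V_i\succeq0$, $c_l>0$ and $\eta_l\in\Theta$, subject to $\nu(1)=0$ and
$$|J|+\sum_{i\in J}\operatorname{rank}V_i+N\le K.\tag{3}$$
The cone $\mathcal C_\infty$ consists of those with $J=[m]$, and the cone $\mathcal C_{\rm fin}$ of those with $J=[m]\setminus I$. Put $\mathcal C=\mathcal C_\infty\cup\mathcal C_{\rm fin}$.

We call the $\eta_l$ *free atoms*. By merging terms, we take them distinct from each other and from the $\theta_i$ with $i\in J$. On $\mathcal C_\infty$ the coefficients are then unique.

An element of $\mathcal C_{\rm fin}$ with a free atom at every $\theta_i$, $i\in I$, also belongs to $\mathcal C_\infty$. Hence $t=-\min_{i\in I}\nu(\{\theta_i\})/p_i^0$ on $\mathcal C_{\rm fin}\setminus\mathcal C_\infty$, and the coefficients are unique there too. We use $J=[m]$ whenever $\nu\in\mathcal C_\infty$.

Let $Z$ be the centered Gaussian process on $\Theta$ with the covariance of $\phi_X$. By A1 it has smooth paths. The limit problem is to maximize
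$$L(\nu)=\nu(Z)-\tfrac12\|\nu\|^2,\qquad \nu\in\mathcal C.$$

**Proposition 2.3.** *Almost surely, $L$ has a unique maximizer $\hat\nu$ on $\mathcal C$. Represent it as in (2), and put*
$$D=Z-R\hat\nu,\qquad H_i=\nabla^2D(\theta_i),\qquad \Omega_\infty=\{\hat\nu\in\mathcal C_\infty\}.$$

*(a) Almost surely, $V_i=0$ and $H_i$ is nonsingular for all $i\in J$.*

*(b) Almost surely on $\Omega_\infty$, all $a_i$ are nonzero. The law of $\xi=(a_i^\top H_ia_i)_{i\le k_0}$, restricted to $\Omega_\infty$, is absolutely continuous.*

*(c) Almost surely on $\Omega_\infty$, we have $\zeta(\xi):=\sum_{i\in I}\xi_i/p_i^0<0$, and the rational function*
$$\Psi(\lambda)=\sum_{i\le k_0}\frac{\xi_i}{w_i(\lambda)}$$
*has a unique maximizer on $(\underline\lambda,1]$.*

## 3 Limit behavior of the deviated proportion

### 3.1 The limit law of the MLE

Let $(\hat\lambda_n,\hat G_n)$ be any measurable maximizer of the likelihood over $[0,1]\times\mathcal O_K(\Theta)$, and let $\hat Q_n=Q_{\hat\lambda_n\hat G_n}$. With $t$ the coefficient of $\hat\nu$ in (2), define
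$$(\Lambda,T)=\begin{cases}(\arg\max\Psi,\ +\infty)&\text{on }\Omega_\infty,\\(\underline\lambda,\ t)&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Assume A1, A2 and $K\ge m$. Then*
$$\Big(\hat\lambda_n,\ \sqrt n(\hat\lambda_n-\underline\lambda),\ 1_{\{\hat\lambda_n=1\}}\Big)\ \xrightarrow{\ d\ }\ \big(\Lambda,\ T,\ 1_{\{\Lambda=1\}}\big)$$
*in $[0,1]\times[-\infty,\infty]\times\{0,1\}$. Moreover, $W_1(\hat Q_n,Q_*)=O_P(n^{-1/2})$.*

For $K>m$, the bound of [1, Theorem 3.6(b)] yields the rate $(\log n/n)^{1/4}$ in $W_2$, and hence in $W_1$. The faster $W_1$ rate above is for a fixed truth, so it does not conflict with minimax lower bounds such as [16].

**Proof sketch.** The rescaled MLE converges to $\hat\nu$. The cone $\mathcal C_\infty$ is the boundary $1/t=0$ of $\mathcal C_{\rm fin}$, and all of $(\underline\lambda,1]$ is compressed into this boundary. On $\Omega_\infty$, exactly one fitted atom lies near each $\theta_i$. Its weight is about $w_i(\lambda)$ and its displacement is about $a_i/(\sqrt n\,w_i(\lambda))$. We can change $\lambda$ while preserving the mass and first moment of each cluster. The second moment is then $a_ia_i^\top/(nw_i(\lambda))$, and its contribution to the log-likelihood, summed over clusters, is $\Psi(\lambda)/(2\sqrt n)$.

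### 3.2 How often the black box is discarded

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

*(a) $\mathbb P(\Lambda=\underline\lambda)>0$ and $\mathbb P(\Lambda=1)>0$.*

*(b) If $I=[k_0]$, then $\Lambda\in\{\underline\lambda,1\}$ almost surely.*

*(c) If $I\ne[k_0]$, the law of $\Lambda$ is absolutely continuous on $(\underline\lambda,1)$ and gives positive mass to every open subinterval.*

*(d) If $K=m$, then $\mathbb P(\Lambda=\underline\lambda)\ge1/2$.*

*(e) For every $\rho>0$ there is $C_\rho$, not depending on $K$, such that $\mathbb P(\Lambda<1)\le C_\rho\,\rho^{K-m}$.*

In Regime B, case (b) occurs exactly when $G_*$ and $G_0$ have no common atom. Asymptotically, the MLE then either estimates $\lambda^*$ at the parametric rate or removes $h_0$ altogether. More data never settle the choice.

**Corollary 3.3.** *Suppose in addition that $\hat\lambda_n$ is a symmetric function of the first $n$ terms of one i.i.d. sequence. Almost surely, $\hat\lambda_n=1$ for infinitely many $n$, and every point in the support of $\Lambda$ is a limit point of $(\hat\lambda_n)$.*

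### 3.3 The posterior keeps the black box

Write $G=\sum_{j\le K}p_j\delta_{\eta_j}$. Let $\Pi$ be a prior under which $\lambda$, $p$ and $\eta_1,\dots,\eta_K$ are independent. Assume that $p$ is Dirichlet$(\alpha,\dots,\alpha)$, and that $\lambda$ and the $\eta_j$ have densities bounded away from $0$ and $\infty$ on $[0,1]$ and $\Theta$.

**Theorem 3.4.** *Assume A1, A2, $K\ge m$ and $p_*\neq h_0$. For every $\alpha>0$,*
$$\sup_{M>0}\ M^{d/2}\ \Pi\big(\sqrt n\,|\lambda-\underline\lambda|>M\ \big|\ X_1,\dots,X_n\big)=O_P(1).$$

In regular partially identified models, the posterior remains spread over the identified set [17]. Here it collapses to one endpoint, which in Regime B is the true $\lambda^*$.

## 4 Examples

**Disjoint components.** Let $f(\cdot|\theta)=N(\theta,1)$, $h_0=N(0,1)$ and $G_*=\delta_{\theta^*}$, with $\theta^*\neq0$ and $0<\lambda^*<1$. For every $K\ge2$,
$$\hat\lambda_n\xrightarrow{\ d\ }(1-\pi_K)\delta_{\lambda^*}+\pi_K\delta_1,\qquad 0<\pi_K<1,$$
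with $\pi_2\le1/2$ and $\pi_K\to1$. One surplus component thus destroys consistency, however small $\lambda^*$ is.

**A shared component.** Take the weights used in the simulation of [1, Appendix B], but with a Gaussian location kernel: $G_0=0.4\delta_{\theta_1}+0.6\delta_{\theta_2}$, $G_*=\delta_{\theta_1}$ and $\lambda^*=0.3$. With $s=\lambda-0.3$ and $\beta_i=\xi_i/p_i^0$,
$$\Psi=\frac{\beta_1}{s+0.75}+\frac{\beta_2}{s},\qquad\beta_2<0 .$$
Put $\varrho=\beta_1/|\beta_2|$. On $\Omega_\infty$, we get $\Lambda=1$ if $\varrho\le(29/14)^2$, and $\Lambda=0.3+0.75/(\sqrt\varrho-1)$ otherwise. By Corollary 3.3, almost surely every point of $[0.3,1]$ is a limit point of the MLE.

## 5 Discussion

Once the deviating mixture model has enough components to imitate its black box, maximum likelihood discards the black box with positive limiting probability. A generous choice of $K$ makes this nearly certain. The density and the total mixing measure are still estimated at the parametric rate. An estimate $\hat\lambda_n=1$ is therefore no evidence that $h_0$ is obsolete. The posterior does not have this defect.

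Our results concern global maximizers, and say nothing about the point at which a run of EM stops. Assumption A2 excludes the location-scale Gaussian family, for which the limit law remains open. We also have no closed form for the masses of the two atoms.

## References

[1] D. Do, N. Ho and X. Nguyen. Beyond black box densities: parameter learning for the deviated components. *NeurIPS*, 2022.

[2] S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[3] D. Do, H. Nguyen, K. Nguyen and N. Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808, 2023.

[4] R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78, 2016.

[5] R. Redner. Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* 9, 1981.

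[6] P. C. B. Phillips. Partially identified econometric models. *Econometric Theory* 5, 1989.

[7] D. Dacunha-Castelle and E. Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* 27, 1999.

[8] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.

[9] D. Le, T. Pham, A. Rinaldo and N. Ho. Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857, 2026.

[10] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[11] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

[12] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

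[13] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[14] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[15] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 2011.

[16] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.

[17] H. R. Moon and F. Schorfheide. Bayesian and frequentist inference in partially identified models. *Econometrica* 80, 2012.

[18] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[19] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

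[20] A. Shapiro. Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. *Biometrika* 72, 1985.

## A Proofs of Section 2

### A.1 Auxiliary results

By A2, $|\nu(P)|\le\|\tilde P\|_{L^2(p_*)}\|\nu\|$ for every polynomial $P$. Polynomials are dense in each $C^r$, so $\|\cdot\|$ is a norm. Convergence and boundedness of functionals refer to this norm. If $\nu(1)=0$, then $\operatorname{Var}\nu(Z)=\|\nu\|^2$. We use two identities repeatedly:
$$L(\nu')-L(\nu)=(\nu'-\nu)(Z-R\nu)-\tfrac12\|\nu'-\nu\|^2,\tag{4}$$
$$\frac2{s^2}\big[g(\theta_i+sv)-g(\theta_i)-s\,\partial_vg(\theta_i)\big]=\partial_v^2g(\theta_i)+\frac s3\partial_v^3g(\theta_i)+O(s^2\|g\|_{C^4}).\tag{5}$$
Suppose that $V_i-vv^\top\succeq0$ has smaller rank than $V_i$. Replacing $\partial_v^2g(\theta_i)$ in (2) by the left side of (5) trades one unit of rank for one free atom. The result stays in the same cone for small $s$ of either sign.

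Let $\mathcal K$ be the convex cone defined like $\mathcal C_\infty$ but without the budget (3). It contains $\mathcal C$ and all $Q_{\lambda G}-Q_*$. Let $\|\cdot\|_*$ be the dual norm of $C^2$.

**Lemma A.1.** *On $\mathcal K$ we have $\|\nu\|\asymp\|\nu\|_*$. A bounded sequence $\nu_n$ in $\mathcal K$ converges to $\nu\in\mathcal K$ if and only if $\nu_n(g)\to\nu(g)$ for all $g\in C^2$.*

*Proof.* A1 gives $\|\nu\|\lesssim\|\nu\|_*$. For the converse, let $P_0(\theta)=\prod_i\|\theta-\theta_i\|^2$. Let $P_g$ be a polynomial of bounded degree that matches the values and gradients of $g$ at the $\theta_i$ and depends linearly on them.

For large $C$, the functions $C\|g\|_{C^2}P_0\pm(g-P_g)$ are nonnegative and vanish to first order at each $\theta_i$. Every $\nu\in\mathcal K$ is nonnegative on such functions. Hence
$$|\nu(g)|\le|\nu(P_g)|+C\|g\|_{C^2}\,\nu(P_0)\lesssim\|g\|_{C^2}\|\nu\| .$$
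The second claim follows from density of polynomials in one direction and from dominated convergence in the other. ∎

Call $\nu_n=\sqrt n(Q_{\lambda_nG_n}-Q_*)$, with $G_n\in\mathcal O_K(\Theta)$, a *local sequence*. Put $t_n=\sqrt n(\lambda_n-\underline\lambda)$.

**Lemma A.2.**

*(a) A bounded local sequence, indexed by any infinite set of integers, has a subsequence along which $t_n\to t\in(-\infty,\infty]$ and $\nu_n\to\nu$. If $t=\infty$, then $\nu\in\mathcal C_\infty$. Otherwise $\nu$ has the form (2) with $J=[m]\setminus I$ and this $t$, and belongs to $\mathcal C_{\rm fin}$.*

*(b) Every $\nu\in\mathcal C$ is the limit of a local sequence. If $\nu\in\mathcal C_\infty$, one can take $\lambda_n=1$.*

*(c) Bounded sequences in $\mathcal C$ have limit points in $\mathcal C$. The same holds for $\mathcal C_\infty$.*

*Proof.* (a) Write
$$\nu_n=\sum_{j\le K}c_j^n\delta_{\eta_j^n}-\sum_ib_i^n\delta_{\theta_i},\qquad c_j^n\ge0,\quad b_i^n=\sqrt n\,w_i(\lambda_n).$$
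By Lemma A.1, $\nu_n(g)$ is bounded for each smooth $g$. A nonnegative bump at some $\theta_i$ with $i\in I$ shows that $t_n$ is bounded below.

Pass to a subsequence along which $t_n\to t$ and all $\eta_j^n$ converge. Take $J=[m]$ if $t=\infty$, and $J=[m]\setminus I$ otherwise. Then $b_i^n\to\infty$ for $i\in J$, and $b_i^n\to tp_i^0$ for $i\notin J$.

Group the atoms by their limits, and isolate each group by a smooth cutoff. A group whose limit is not one of the $\theta_i$, $i\in J$, has bounded total weight. Along a further subsequence it yields at most one free atom.

Now let $r_i$ atoms tend to $\theta_i$, where $i\in J$. Let $W_n$ be their total weight, and let $a_n$ and $S_n$ be their first and second moments about $\theta_i$. Testing against quadratic polynomials times the cutoff shows that $W_n-b_i^n$, $a_n$ and $S_n$ are bounded. So $W_n\to\infty$ and $r_i\ge1$. We may assume that the three sequences converge, to $u_i$, $a_i$ and $2V_i$.

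The scatter matrix $S_n-a_na_n^\top/W_n$ has rank at most $r_i-1$, so $V_i$ does too. The remainder in the second-order Taylor expansion of $g\in C^2$ contributes $o(\operatorname{tr}S_n)$. This gives (2) and (3), and Lemma A.1 gives convergence in norm.

(b) By (5), it suffices to treat the case where all $V_i=0$. Take $\lambda_n=1$ for $\mathcal C_\infty$ and $\lambda_n=\underline\lambda+t/\sqrt n$ for $\mathcal C_{\rm fin}$. Set
$$\lambda_nG_n=\sum_{i\in J}\Big(w_i(\lambda_n)+\frac{u_i}{\sqrt n}\Big)\delta_{\theta_i+a_i/(\sqrt n\,w_i(\lambda_n))}+\sum_l\frac{c_l}{\sqrt n}\delta_{\eta_l}.$$
For large $n$ the right side is a nonnegative measure on $\Theta$. Its mass is $\lambda_n$ because $\nu(1)=0$. Taylor's formula gives $\nu_n\to\nu$.

(c) Approximate the terms of the sequence using (b), and apply (a) to a diagonal sequence. ∎

The next lemma is a variant of Bulinskaya's lemma; see [18].

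**Lemma A.3.** *Let $U\subset\mathbb R^k$ be open, and let $W:U\to\mathbb R^k\times\mathbb R^q$ be a Gaussian field with $C^1$ paths. Suppose that the covariance matrix of $W(y)$ is nonsingular and continuous in $y$. If $A\subset\mathbb R^q$ is a compact Lebesgue null set, then almost surely $W$ does not hit $\{0\}\times A$.*

*Proof.* It suffices to work on a closed cube in $U$, on the event that $W$ has a given Lipschitz constant there. If $W$ hits the set, then at one of $O(\delta^{-k})$ grid points it lies within $O(\delta)$ of the set. That neighborhood has volume $o(\delta^k)$, and the densities of $W(y)$ are uniformly bounded on the cube. Take a union bound and let $\delta\to0$. ∎

### A.2 Proof of Proposition 2.3

**Step 1 - Existence and uniqueness.** By Lemma A.1, $L$ is continuous on $\mathcal C$ and $L(\nu)\le C\|Z\|_{C^2}\|\nu\|-\|\nu\|^2/2$. So a maximizer exists by Lemma A.2(c).

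For uniqueness we use [19, Lemma 2.6]. It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. These conditions hold for $L$ on $\mathcal C$.

**Step 2 - Strata.** In (2), fix $J$, $N$, the ranks of the $V_i$, and the relatively open face of $\Theta$ containing each $\eta_l$. If $J\ne[m]$, also fix an index $i_0\in I$ such that $\theta_{i_0}$ is not a free atom. The remaining parameters range over a smooth manifold, which we call a stratum. Finitely many strata cover $\mathcal C$, and each has a countable atlas.

Let $y\mapsto\nu_y$ be a chart with $k$ coordinates. The functionals $\partial_{y_1}\nu_y,\dots,\partial_{y_k}\nu_y$ are linearly independent. Indeed, suppose that the derivative of (2) in some tangent direction vanishes. If $t$ is present, its variation vanishes, as one sees at $\theta_{i_0}$. The other variations then vanish, because $c_l>0$ and derivatives at distinct points are linearly independent.

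Put $D_y=Z-R\nu_y$. If $\hat\nu=\nu_y$, then $\partial_{y_j}\nu_y(D_y)=0$ for all $j$, by (4). Suppose that $\kappa_1,\dots,\kappa_q$ are functionals that depend smoothly on $y$, vanish on constants, and are linearly independent jointly with the $\partial_{y_j}\nu_y$. Then the field
$$W(y)=\big((\partial_{y_j}\nu_y(D_y))_{j\le k},\ (\kappa_j(D_y))_{j\le q}\big)$$
satisfies the hypotheses of Lemma A.3. Hence, for every $\sigma$-compact null set $A$,
$$\mathbb P\big(\hat\nu\text{ lies in the chart and }(\kappa_j(D))_{j\le q}\in A\big)=0.\tag{6}$$

**Step 3 - Proof of (a).** Consider a stratum with $V_i\ne0$. Locally, choose a fixed vector $e$ with $e^\top V_ie>0$, and put $v=V_ie/(e^\top V_ie)^{1/2}$. Then $v$ is smooth in $y$, and $V_i-vv^\top\succeq0$ has smaller rank than $V_i$.

If $\hat\nu$ lies in this stratum, the replacement (5) changes $L$ by $\frac s3\partial_v^3D(\theta_i)+O(s^2)$. Both signs of $s$ are allowed, so $\partial_v^3D(\theta_i)=0$. The tangent functionals have order at most two. Therefore (6) applies with $\kappa(g)=\partial_v^3g(\theta_i)$ and $A=\{0\}$, and this stratum has probability zero.

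On the remaining strata, the tangent functionals have order at most one. Apply (6) to the distinct second partial derivatives at $\theta_i$, with $A$ the set of singular symmetric matrices.

**Step 4 - Proof of (b).** Consider the strata of $\mathcal C_\infty$ on which all $V_i$ vanish. Optimality in $a_i$ gives $\nabla D(\theta_i)=0$. On the submanifold $\{a_i=0\}$, a first derivative at $\theta_i$ is independent of the tangent functionals. By (6), applied to this submanifold, it has probability zero.

Where all $a_i\neq0$, apply (6) with $\kappa_i(g)=\partial_{a_i}^2g(\theta_i)$, $i\le k_0$. This shows that $\mathbb P(\Omega_\infty,\ \xi\in A)=0$ for compact null sets $A$. Inner regularity extends this to all Borel null sets.

**Step 5 - Proof of (c).** Work on $\Omega_\infty$. For large $t$ and $i\in I$, put $c_i=tp_i^0+u_i$. Replace the $i$-th bracket of $\hat\nu$ by
$$c_i\,g(\theta_i+a_i/c_i)-tp_i^0g(\theta_i).$$
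The result lies in $\mathcal C_{\rm fin}$. By (4), $L$ changes by $\zeta(\xi)/(2t)+O(t^{-2})$. So $\zeta(\xi)\le0$, and the inequality is almost surely strict by (b).

We have
$$\Psi(\lambda)=\frac{\zeta(\xi)}{\lambda-\underline\lambda}+O(1)\qquad\text{on }(\underline\lambda,1],\tag{7}$$
so $\Psi$ attains its maximum. As a function of $\xi$, this maximum is finite and convex on the half-space $\{\zeta<0\}$. It is therefore differentiable almost everywhere. Each maximizer $\lambda$ gives the subgradient $(1/w_i(\lambda))_{i\le k_0}$, which determines $\lambda$. Uniqueness now follows from (b). ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

**Step 1 - Likelihood expansion.** Let $B_j=\|\phi_{X_j}\|_{C^2}$ and $Z_n=n^{-1/2}\sum_j(\phi_{X_j}-1)$. By A1 and the central limit theorem in a Sobolev space embedded in $C^2$, we have $Z_n\to Z$ in distribution in $C^2$. Also $\max_jB_j/\sqrt n\to0$ and $n^{-1}\sum_jB_j^2\to\mathbb EB_1^2$ in probability.

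The unit ball of $(C^2)^*$ is weak-* compact and metrizable. The uniform law of large numbers therefore shows that
$$\frac1n\sum_j\mu(\phi_{X_j})\nu(\phi_{X_j})\qquad\text{and}\qquad\frac1n\sum_j\frac{\nu(\phi_{X_j})^2}{1+2B_j}$$
converge to their means, uniformly over $\mu,\nu$ in that ball. By Skorokhod's theorem, we may realize the samples of different sizes on one probability space so that all these limits hold almost surely. We now argue pathwise.

For $Q=Q_{\lambda G}$, put $\nu=\sqrt n(Q-Q_*)$ and $y_j=\nu(\phi_{X_j})/\sqrt n$, so that $|y_j|\le2B_j$. The log-likelihood ratio is $\ell_n(Q)=\sum_j\log(1+y_j)$, and $\sum_jy_j=\nu(Z_n)$.

By Lemma A.1, $|\nu(\phi_{X_1})|\le CB_1\|\nu\|$. Truncating $B_1$ at a large constant gives $\mathbb E[\nu(\phi_{X_1})^2/(1+2B_1)]\gtrsim\|\nu\|^2$. Since $\log(1+y)\le y-y^2/(2+2|y|)$, for large $n$ and all $Q$ in the model we obtain
$$\ell_n(Q)\le C\|Z_n\|_{C^2}\|\nu\|-c\|\nu\|^2.\tag{8}$$
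On bounded sets of $\nu$ we have $\max_j|y_j|\to0$. Uniformly on such sets,
$$\ell_n(Q)=L(\nu)+o(1).\tag{9}$$

**Step 2 - First-order limit.** Let $\hat\nu_n=\sqrt n(\hat Q_n-Q_*)$ and $t_n=\sqrt n(\hat\lambda_n-\underline\lambda)$. Since $\ell_n(\hat Q_n)\ge0$, the sequence $\hat\nu_n$ is bounded by (8). By (9) and Lemma A.2, each of its limit points maximizes $L$ on $\mathcal C$. Thus $\hat\nu_n\to\hat\nu$.

Off $\Omega_\infty$, Lemma A.2(a) and uniqueness of the coefficients give $t_n\to T<\infty$. In particular $\hat\lambda_n\to\underline\lambda<1$.

On $\Omega_\infty$ we have $a_i\neq0$ for $i\in I$. Hence $\hat\nu\notin\mathcal C_{\rm fin}$, and $t_n\to\infty$.

**Step 3 - No splitting.** With $y_j$ evaluated at the MLE, define the gradient function
$$D_n=\frac1{\sqrt n}\sum_j\Big(\frac{\phi_{X_j}}{1+y_j}-1\Big)=Z_n-\frac1n\sum_j\frac{\hat\nu_n(\phi_{X_j})\,\phi_{X_j}}{1+y_j}.$$
By Steps 1 and 2, $D_n\to D$ in $C^2$. Let $\eta$ be an atom of $\hat\lambda_n\hat G_n$ in the interior of $\Theta$. Then
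$$D_n(\eta)=0,\qquad\nabla D_n(\eta)=0,\qquad\text{and}\quad G_0(D_n)=0\ \text{ if }\hat\lambda_n<1.\tag{10}$$
The first and third equations follow by differentiating $\ell_n$ along $(1-s)\hat Q_n+s\delta_\eta$ and $(1-s)\hat Q_n+sG_0$. Both curves stay in the model for small $s$ of either sign. The second equation follows by moving $\eta$.

Fix $i\in J$. Since $H_i$ is nonsingular, $\nabla D_n$ is injective on a fixed ball around $\theta_i$ for large $n$. By (10), this ball contains at most one atom of $\hat\lambda_n\hat G_n$.

Now apply the proof of Lemma A.2(a) along subsequences. It shows that the ball contains exactly one atom $\hat\theta_i$ for large $n$, that $\hat\theta_i\to\theta_i$, and that its mass $\hat w_i$ satisfies
$$\hat w_i=w_i(\hat\lambda_n)+O(n^{-1/2}),\qquad\hat a_i:=\sqrt n\,\hat w_i(\hat\theta_i-\theta_i)\to a_i.\tag{11}$$
It also shows that the other atoms have total mass $O(n^{-1/2})$.

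Thus $\hat Q_n-Q_*$ differs from $\sum_{i\in J}\hat w_i(\delta_{\hat\theta_i}-\delta_{\theta_i})$ by a measure of mass zero and total variation $O(n^{-1/2})$. By (11) and Kantorovich duality, $W_1(\hat Q_n,Q_*)=O(n^{-1/2})$.

The rest of the proof takes place on $\Omega_\infty$.

**Step 4 - Moving along the identified set.** For $i\le k_0$ we have $\sqrt n\,w_i(\hat\lambda_n)\ge p_i^0t_n\to\infty$. Hence $\hat w_i/w_i(\hat\lambda_n)\to1$.

Fix $\lambda\in(\underline\lambda,1]$. Build a competitor $Q'$ with proportion $\lambda$ by replacing, for each $i\le k_0$, the mass and location of the atom $\hat\theta_i$ with
$$w_i'=\hat w_i+(\lambda-\hat\lambda_n)p_i^0,\qquad\theta_i'=\theta_i+\frac{\hat a_i}{\sqrt n\,w_i'} .$$
Since $w_i'\to w_i(\lambda)>0$, the competitor belongs to the model for large $n$. We have
$$\mu_n:=\sqrt n(Q'-\hat Q_n)=\sqrt n\sum_{i\le k_0}\big[w_i'(\delta_{\theta_i'}-\delta_{\theta_i})-\hat w_i(\delta_{\hat\theta_i}-\delta_{\theta_i})\big].$$
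The first-order terms cancel in the Taylor expansion of $\mu_n(g)$. Therefore $\|\mu_n\|_*=O(1/t_n)$, and
$$\mu_n(D_n)=\frac1{2\sqrt n}\sum_{i\le k_0}\Big[\frac{\xi_i+o(1)}{w_i'}-\frac{\xi_i+o(1)}{\hat w_i}\Big]=\frac{\Psi(\lambda)-\Psi(\hat\lambda_n)}{2\sqrt n}+o(1/t_n).$$

On the other hand,
$$0\ge\ell_n(Q')-\ell_n(\hat Q_n)=\sum_j\log(1+e_j),\qquad e_j=\frac{\mu_n(\phi_{X_j})}{\sqrt n\,(1+y_j)} .$$
Here $\sum_je_j=\mu_n(D_n)$ and $\sum_je_j^2=O(t_n^{-2})$. Multiplying by $2\sqrt n$ gives
$$\Psi(\lambda)\le\Psi(\hat\lambda_n)+\frac{o(1)}{\hat\lambda_n-\underline\lambda}.$$
If $\hat\lambda_n\to\underline\lambda$ along a subsequence, the right side tends to $-\infty$, by (7) and $\zeta(\xi)<0$. This is impossible. Since $\lambda$ was arbitrary, every limit point of $\hat\lambda_n$ maximizes $\Psi$. Hence $\hat\lambda_n\to\Lambda$.

**Step 5 - The value one is attained exactly.** If $\Lambda<1$, then $\hat\lambda_n<1$ eventually. Suppose that $\Lambda=1$ but $\hat\lambda_n<1$ along a subsequence. Expand $D_n(\theta_i)$ about $\hat\theta_i$. By (10) and (11),
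$$0=n\,G_0(D_n)\ \longrightarrow\ \frac12\sum_{i\le k_0}\frac{p_i^0\xi_i}{w_i(1)^2}.$$
The limit is a nontrivial linear form in $\xi$, so it is almost surely nonzero by Proposition 2.3(b). This is a contradiction, and $\hat\lambda_n=1$ eventually. ∎

### B.2 Proof of Theorem 3.2

**Step 1 - Prescribing the noise.** The Cameron–Martin space of $Z$ contains $\mathbb E[\tilde P(X)(\phi_X-1)]$, which equals $P$ up to a constant, for every polynomial $P$. Thus, modulo constants, $Z$ falls in any nonempty open subset of $C^2$ with positive probability. Constants affect neither $L$ nor $\xi$.

For $z\in C^2$, let $L_z$ be the criterion with $z$ in place of $Z$. Suppose that $L_z$ has a unique maximizer $\nu_0$ on $\mathcal C$ and that $z_k\to z$. By Lemmas A.1 and A.2(c), any maximizers of $L_{z_k}$ converge to $\nu_0$.

Choose $\nu_0\in\mathcal C_{\rm fin}$ with $K-m+1$ free atoms different from all the $\theta_i$. It lies outside the closed set $\mathcal C_\infty$, and it is the unique maximizer for $z=R\nu_0$. Hence $\mathbb P(\Lambda=\underline\lambda)>0$.

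**Step 2 - Every admissible direction of $\xi$ occurs.** Let $\xi^0$ satisfy $\zeta(\xi^0)<0$. We claim that, for some $\varepsilon>0$ and every neighborhood $U$ of $\varepsilon\xi^0$,
$$\mathbb P(\Omega_\infty,\ \xi\in U)>0.\tag{12}$$
Choose $\nu_0\in\mathcal C_\infty$ with all $V_i=0$, all $a_i\ne0$, and exactly $K-m$ free atoms. Choose a smooth $g_0$ that vanishes near these atoms, vanishes to first order at every $\theta_i$, and satisfies $\partial_{a_i}^2g_0(\theta_i)=\xi_i^0$ for $i\le k_0$.

Let $\nu_k\to\nu_0$ in $\mathcal C$. Eventually $\nu_k$ has a free atom in any given neighborhood of each free atom of $\nu_0$. Passing to subsequences, we distinguish two cases.

*Case 1: $\nu_k\in\mathcal C_\infty$.* These atoms exhaust the budget (3). So $\nu_k$ has no other free atoms and no second-order terms. Hence $\nu_k(g_0)=0$ for large $k$, and the coefficients of $\nu_k$ converge to those of $\nu_0$.

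*Case 2: $\nu_k\notin\mathcal C_\infty$.* Let $t_k$ be the coefficient of $\nu_k$ in (2). Since $a_i\ne0$, the functional $\nu_k$ also needs a free atom $\eta_i^k\to\theta_i$ for each $i\in I$. This exhausts the budget. The weight $c_i^k$ of that atom satisfies
$$c_i^k-t_kp_i^0\to u_i,\qquad c_i^k(\eta_i^k-\theta_i)\to a_i,$$
so $t_k\to\infty$. Let $\nu_k'\in\mathcal C_\infty$ be obtained by replacing each $g(\eta_i^k)$ with its first-order Taylor polynomial at $\theta_i$. Then $\nu_k'(g_0)=0$ for large $k$, and $\|\nu_k-\nu_k'\|_*=O(1/t_k)$. Moreover,
$$2t_k(\nu_k-\nu_k')(g_0)\to\zeta(\xi^0)<0.\tag{13}$$

The two cases show that $\nu(g_0)\le0$ on a neighborhood of $\nu_0$ in $\mathcal C$. Outside this neighborhood, $\nu(g_0)\le C\|\nu-\nu_0\|^2$ by Lemma A.1. For $z=R\nu_0+\varepsilon g_0$ we have
$$L_z(\nu)-L_z(\nu_0)=\varepsilon\nu(g_0)-\tfrac12\|\nu-\nu_0\|^2 .$$
So $\nu_0$ is the unique maximizer when $\varepsilon$ is small. Fix such an $\varepsilon$.

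Let $z_k\to z$, and let $\nu_k$ maximize $L_{z_k}$. Then $\nu_k\to\nu_0$ and $z_k-R\nu_k\to\varepsilon g_0$ in $C^2$. In Case 2, (4) and (13) would give
$$L_{z_k}(\nu_k')-L_{z_k}(\nu_k)=-\frac{\varepsilon\zeta(\xi^0)+o(1)}{2t_k}>0,$$
contradicting maximality. So Case 1 holds eventually, and the associated vectors $\xi$ converge to $\varepsilon\xi^0$. With Step 1, this proves (12).

**Step 3 - Parts (a)–(c).** If all $\xi_i<0$, then $\Psi$ is increasing and $\Lambda=1$. By (12) this has positive probability, which completes (a).

If $I=[k_0]$, then $\Psi(\lambda)=\zeta(\xi)/(\lambda-\underline\lambda)$, which is increasing on $\Omega_\infty$. This proves (b).

For (c), take $i\in I$ and $j\in[k_0]\setminus I$. Put $s=\lambda-\underline\lambda$ and $b=w_j(\underline\lambda)/p_j^0>0$. Given $s_0\in(0,1-\underline\lambda)$, choose $\xi^0$ supported on $\{i,j\}$ so that
$$\Psi=-\frac1s+\frac{(1+b/s_0)^2}{s+b}.$$
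This function has its unique maximum at $s_0$. By (7), maximizers for nearby $\xi$ are close to $s_0$. They are also unchanged when $\xi$ is multiplied by $\varepsilon$. Thus (12) gives positive mass to every neighborhood of $\underline\lambda+s_0$.

Now let $\mathcal N\subset(\underline\lambda,1)$ be a null set. If $\Lambda\in\mathcal N$, then $\Psi'(\lambda)=0$ for some $\lambda\in\mathcal N$. Solving this equation for $\xi_1$ shows that $\xi$ lies in a smooth image of $\mathcal N\times\mathbb R^{k_0-1}$, which is a null set. So $\mathbb P(\Lambda\in\mathcal N)=0$ by Proposition 2.3(b).

**Step 4 - Part (d).** Let $\mathcal T$ be the linear space of elements of $\mathcal C_\infty$ with $N=0$ and all $V_i=0$. If $K=m$, then $\mathcal C_\infty=\mathcal T$.

Let $\nu^\circ$ maximize $L$ on $\mathcal T$. For an orthonormal basis $(e_k)$ of $\mathcal T$, we have $\nu^\circ=\sum_ke_k(Z)e_k$. Hence the residual $Z-R\nu^\circ$ is centered Gaussian and independent of $\nu^\circ$. The quantity $\zeta$ computed from $\nu^\circ$ and this residual therefore has a symmetric law. It is negative on $\Omega_\infty$, so $\mathbb P(\Omega_\infty)\le1/2$.

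**Step 5 - Part (e).** The variable
$$S=\sup_{\mathcal K}L=\tfrac12\Big(\sup_{\nu\in\mathcal K,\ \|\nu\|=1}\nu(Z)\Big)_+^2$$
does not depend on $K$, and it is finite by Lemma A.1. The inner supremum is that of a bounded centered Gaussian process with unit variances. By Gaussian concentration (the Borell–TIS inequality), $\mathbb Ee^{\gamma S}<\infty$ for all $\gamma\in(0,1)$.

Let $(\eta_l)$ be a dense sequence of distinct points of $\Theta\setminus\{\theta_1,\dots,\theta_m\}$. Define
$$\mathcal K_j=\mathcal T+\operatorname{cone}\{\delta_{\eta_l}-\delta_{\theta_1}:l\le j\}.$$
Let $\nu^{j}$ maximize $L$ on $\mathcal K_j$, and let $N_j$ be its number of free atoms. By (5), $\bigcup_j\mathcal K_j$ is dense in $\mathcal K$. So $L(\nu^j)\uparrow S$.

The functional $\nu^j$ is the projection of a standard Gaussian vector onto a polyhedral cone. Conditionally on the face whose relative interior contains it, the squared norm of such a projection is chi-squared, with the dimension of that face as its degrees of freedom [20]. Here this dimension is at least $N_j$, and $L(\nu^j)=\|\nu^j\|^2/2$. Therefore
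$$\mathbb E(1-\gamma)^{-N_j/2}\le\mathbb Ee^{\gamma S}\qquad\text{for all }j.$$

Suppose that $N_j\le K-m$ for infinitely many $j$. The corresponding $\nu^j$ lie in $\mathcal C_\infty$, and they have a limit point there with $L=S$. This point is $\hat\nu$. So $\Omega_\infty$ holds, and $\hat\nu$ maximizes $L$ on all of $\mathcal K$. Adding a small multiple of $a_ia_i^\top$ to $V_i$ then shows that $\xi_i\le0$ for every $i$. Hence $\Lambda=1$.

By Fatou's lemma and Markov's inequality,
$$\mathbb P(\Lambda<1)\le\liminf_j\mathbb P(N_j>K-m)\le(1-\gamma)^{(K-m)/2}\,\mathbb Ee^{\gamma S}.$$
Choose $\gamma$ with $\sqrt{1-\gamma}\le\rho$. ∎

### B.3 Proof of Corollary 3.3

Let $U$ be $\{1\}$, or an open interval with rational endpoints that meets the support of $\Lambda$. By Theorems 3.1 and 3.2,
$$\mathbb P(\hat\lambda_n\in U\text{ infinitely often})\ge\limsup_n\mathbb P(\hat\lambda_n\in U)>0 .$$
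The event on the left is invariant under finite permutations of the observations. By the Hewitt–Savage zero–one law it has probability one. There are countably many such sets $U$. ∎

### B.4 Proof of Theorem 3.4

Since $p_*\ne h_0$, we have $\underline\lambda>0$. So $J=[m]\setminus I$ has $k\ge1$ elements. Put $c_j=\lambda p_j$ and $\Delta=\|Q_{\lambda G}-Q_*\|$. On $\{\underline\lambda/2\le\lambda\le1\}$, the prior density of $(c_j,\eta_j)_{j\le K}$ is comparable to $\prod_jc_j^{\alpha-1}$.

**Step 1 - Distances and volumes.** For a partition $A_1,\dots,A_m$ of $[K]$ into possibly empty cells, let
$$\Delta'=\sum_{i=1}^m\Big(\Big|\sum_{j\in A_i}c_j-w_i(\lambda)\Big|+\Big\|\sum_{j\in A_i}c_j(\eta_j-\theta_i)\Big\|+\sum_{j\in A_i}c_j\|\eta_j-\theta_i\|^2\Big).$$
Taylor's formula gives $\Delta\lesssim\Delta'$ for any partition. If each $\eta_j$ is assigned to a nearest $\theta_i$, then also $\Delta'\lesssim\Delta$. Indeed, by Lemma A.1, testing against $P_0$ bounds the quadratic terms. Testing against functions that are affine near one $\theta_i$ and zero near the others then bounds the remaining terms.

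For small $\epsilon$, define
$$v(\epsilon)=\int_0^1c^{\alpha-1}\min\{1,(\epsilon/c)^{d/2}\}\,dc,\qquad\mathcal V(\epsilon)=\epsilon^{k(d+1)}v(\epsilon)^{K-k}.$$
Up to constants, $v(\epsilon)$ is the $c^{\alpha-1}dc\,d\eta$-measure of $\{c\|\eta-\theta_i\|^2\le\epsilon\}$. This remains true if $c$ is restricted to lie below a small constant. From the definition,
$$v(r\epsilon)\le r^{d/2}v(\epsilon)\quad(r\ge1),\qquad v(\epsilon)\gtrsim s^\alpha(\epsilon/s)^{d/2}\quad(\epsilon\le s\le1).\tag{14}$$

**Step 2 - Lower bound on the prior mass.** Fix $i_1\in J$. Put $K-k$ components in cell $i_1$, each with $c_j$ below a small constant and with $c_j\|\eta_j-\theta_{i_1}\|^2\le\epsilon$. Their first moment is $O(\sqrt\epsilon)$.

Add one further component to each cell $i\in J$. Choose its weight so that the mass of the cell is within $\epsilon$ of $w_i(\underline\lambda)$. Choose its location so that the first moment of the cell has norm at most $\epsilon$. This location is within $O(\sqrt\epsilon)$ of $\theta_i$, and these choices have measure $\asymp\epsilon^{d+1}$ per cell. They give $|\lambda-\underline\lambda|\le k\epsilon$ and $\Delta'\lesssim\epsilon$. Hence
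$$\Pi(\Delta\le C\epsilon)\gtrsim\mathcal V(\epsilon).\tag{15}$$

**Step 3 - Upper bound on the prior mass.** Suppose that $\Delta\le\epsilon$, with $\epsilon$ below a small constant. Use the nearest-point partition. A cell $i\in I$ has nonnegative mass, so $\lambda\ge\underline\lambda-C\epsilon$.

Call the heaviest component of a cell its leader. There are finitely many choices of cells and leaders, so we may fix them. Every component satisfies $c_j\|\eta_j-\theta_i\|^2\lesssim\epsilon$ in its cell. Let $C_1$ be a large constant.

*Case 1: $\lambda\le\underline\lambda+C_1\epsilon$.* The leaders of the cells in $J$ have weights $\asymp1$. Given the other $K-k$ components, each of these leaders is confined to a set of measure $O(\epsilon^{d+1})$. The prior mass is therefore $O(\mathcal V(\epsilon))$.

*Case 2: $\lambda-\underline\lambda\in[s,2s]$ with $s\ge C_1\epsilon$.* Now all $m$ cells have leaders. Their weights are $\asymp s$ for $i\in I$ and $\asymp1$ for $i\in J$. Fix the other $K-m$ components. The vector of leading weights lies within $O(\epsilon)$ of a segment of length $O(s)$, a set of volume $O(s\epsilon^{m-1})$. A leader of weight $c$ has its location confined to a ball of radius $O(\epsilon/c)$. The prior mass is thus at most a constant times
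$$v(\epsilon)^{K-m}\,s\epsilon^{m-1}\,\epsilon^{kd}\big[s^{\alpha-1}(\epsilon/s)^d\big]^{|I|}=\mathcal V(\epsilon)\,\frac s\epsilon\Big[\frac{s^\alpha(\epsilon/s)^{d+1}}{v(\epsilon)}\Big]^{|I|}.$$
By (14) and $|I|\ge1$, this is $O(\mathcal V(\epsilon)(\epsilon/s)^{d/2})$.

Summing over dyadic scales and combining the two cases, we obtain for all $s>0$
$$\Pi(\Delta\le\epsilon,\ |\lambda-\underline\lambda|>s)\lesssim\mathcal V(\epsilon)(\epsilon/s)^{d/2}.\tag{16}$$

**Step 4 - The posterior.** Let $\epsilon_n=n^{-1/2}$. By (9) and (15),
$$\int e^{\ell_n}\,d\Pi\ge e^{-O_P(1)}\,\mathcal V(\epsilon_n).$$
By (8), $\ell_n\le O_P(1)-cn\Delta^2$ uniformly over the model. Split the parameter space into shells $(r-1)\epsilon_n\le\Delta\le r\epsilon_n$. Apply (16) while $r\epsilon_n$ is below a small constant, using $\mathcal V(r\epsilon_n)\le r^C\mathcal V(\epsilon_n)$ from (14). Uniformly in $M$, this gives
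$$\int_{|\lambda-\underline\lambda|>M\epsilon_n}e^{\ell_n}\,d\Pi\le O_P(1)\Big[\mathcal V(\epsilon_n)M^{-d/2}\sum_{r\ge1}r^Ce^{-c(r-1)^2}+e^{-cn}\Big].$$
The integral vanishes when $M\ge\sqrt n$, and $\mathcal V(\epsilon_n)\gtrsim n^{-C}$. So the term $e^{-cn}$ is negligible. Dividing the two bounds proves the theorem. ∎
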